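# Optimal Pricing in Non-Stationary Environments for General Valuation Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posted pricing with binary purchase feedback when the function mapping contexts to values drifts within a known class. Its total variation is at most $V\ge1$ in an arbitrary norm. For linear valuations, Feng and Rezaeimoghadam (2026) showed that dynamic regret against the first-best benchmark is of order $\sqrt{TV}$, up to dimension-dependent and logarithmic factors.

We characterize the regret of every class that is closed under affine changes of the value scale. Let $\mathsf W(s)$ measure the loss of a seller who prices a single buyer and knows the valuation function to within distance $s$. The minimax dynamic regret is $\inf_s\{T\,\mathsf W(s)+V/s\}$, up to $\log T$ and the metric entropy of the class. For convex classes, including infinite-dimensional ones, a second characterization is accurate to a factor $O(\log^3T)$, with no entropy term. Neither upper bound requires knowledge of $V$.

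The square-root rate can fail even for very simple classes. With i.i.d. contexts and drift measured by the average change in value, capping a linear valuation raises the regret to $\widetilde\Theta(T^{2/3}V^{1/3})$. Classes with four parameters realize every exponent of $T$ in $(1/2,2/3]$.

## 1 Introduction

Market changes seldom reach all buyers equally. A competitor may enter one region, or budgets may start to bind in one customer segment. Such a change barely moves the average value, yet it can stop all sales in the affected segment. A linear model with few features cannot express it, whereas a model with a single cap or threshold can.

We consider a seller who meets $T$ buyers in sequence. Each buyer's value is an unknown function of an observed context, and the seller learns only whether her price was accepted. The function lies in a known class and moves by a total distance of at most $V$. Her *dynamic regret* is the sum of the buyers' values minus her revenue.

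Two results are closest to this problem. Paes Leme, Sivan, Teng and Worah (2021) obtained a square-root rate for a moving value without contexts. Feng and Rezaeimoghadam (2026) obtained regret $O((d^2+d^{3/2}\sqrt{TV})\log^2T)$ for $d$-dimensional linear valuations with a known Euclidean budget. They asked what difficulties the combination of contexts and drift creates. In their model it complicates the algorithm but leaves the exponents unchanged. This suggests a broader question:

> *Which property of the valuation class, the context process and the measure of drift determines the optimal dynamic regret?*

### 1.1 Our Results and Techniques

Our main result is that a one-round problem, involving no learning, determines the answer. Suppose the class is closed under affine maps of $[0,1]$ into itself. Let $\mathsf W(s)$ be the cost of the best price margin against an unknown change of size $s$, and put $\Gamma(T,V)=\inf_s\{T\,\mathsf W(s)+V/s\}$. Theorem 4.2 shows that the minimax regret satisfies

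$$\Omega(\Gamma(T,V))\le \mathrm{Reg}^*(T,V)\le O(\log T)\cdot\Gamma(T,HV).$$

Here $H$ is a metric entropy, of order $d\log T$ for a class with $d$ Lipschitz parameters. The theorem holds for every drift norm and for both adversarial and stochastic contexts. For convex classes, Theorem 4.3 expresses $\mathrm{Reg}^*$ through stationary pricing problems on small balls, up to $O(\log^3T)$.

These formulas give new rates (Section 5). When drift is the average change in value over the buyer population, linear classes have regret of order $\sqrt{TV}$. Capped linear classes have regret of order $T^{2/3}V^{1/3}$, and every exponent in between occurs.

Both upper bounds come from one algorithm that turns interval forecasts into prices (Section 3). Following Feng and Rezaeimoghadam, it keeps dyadic scales and exploits at a lower envelope. In place of restarts, it tests each scale with probability proportional to the relative width of the next one. Affine closure makes this rule optimal. A large hidden increase in value is a reflected and magnified copy of a small decrease, so the margin that protects against small decreases also tells the seller where and how often to test.

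Our algorithms are randomized and are not computationally efficient in general. We treat $V\ge1$, meaning that the budget allows the valuation to cross the class once. For linear valuations and very small known $V$, the bound of Feng and Rezaeimoghadam remains better.

### 1.2 Further Related Work

**Stationary pricing.** Kleinberg and Leighton (2003) initiated the regret analysis of posted prices. Cohen, Lobel and Paes Leme (2020) introduced shallow cuts for linear valuations. Liu, Paes Leme and Schneider (2021) obtained regret $O(d\log\log T+d\log d)$ and studied contextual search for general classes. Cosson et al. (2026) obtained the optimal $O(\sqrt d)$ absolute loss for linear search. All of these have a fixed target.

**Non-stationary pricing.** Paes Leme et al. (2021) use random checking rounds to adapt to unknown, non-increasing drift rates. Our tests descend from theirs. Jiang and Zhao (2026) adapt to an unknown, population-weighted variation under stochastic generalized linear demand. Their rate also has the form $T^{2/3}V^{1/3}$, but it concerns noisy demand and squared increments, while our model is noiseless. Our lower bounds use the block construction familiar from Besbes, Gur and Zeevi (2014).

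**Concept drift and one-sided feedback.** Measuring drift under the context distribution is classical in classification (Helmbold and Long, 1994; Hanneke, Kanade and Yang, 2015). The need to pay for detecting one kind of error is the subject of apple tasting (Helmbold, Littlestone and Long, 2000), whose lower-bound argument we adapt in Example 4.1. Our one-round problem is a contextual relative of robust monopoly pricing (Bergemann and Schlag, 2011).

**Expert methods.** We use weighted majority (Littlestone and Warmuth, 1994), switching experts (Herbster and Warmuth, 1998), and the encoding of a learner by its mistakes (Ben-David, Pál and Shalev-Shwartz, 2009). Geometrically subsampled copies of a learner appear in Lykouris, Mirrokni and Paes Leme (2018).

## 2 Preliminaries

**Environment.** The seller knows a horizon $T\ge4$, a class $\mathcal F$ of functions from a context space $\mathcal X$ to $[0,1]$, and a family $\mathcal P$ of distributions on $\mathcal X$. In round $t$, an adversary who has seen the past chooses $f_t\in\mathcal F$ and $D_t\in\mathcal P$. A context $u_t\sim D_t$ is drawn, and the buyer's value is $v_t=f_t(u_t)$. The seller sees $(D_t,u_t)$, posts a possibly random price $p_t\ge0$, and observes $\mathbb I\{v_t\ge p_t\}$. A price above $1$ can be simulated by posting $0$ and recording a rejection.

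Taking $\mathcal P$ to be all point masses gives adversarial contexts, and $\mathcal P=\{D\}$ gives i.i.d. contexts. Proposition 5.2 treats an unknown $D$. All functions and selections are assumed measurable.

**Dynamic regret minimization.** Write $\ell(p,v)=v-p\,\mathbb I\{p\le v\}$. The regret of an algorithm is $\mathbb E\sum_t\ell(p_t,v_t)$. A tilde on $O$ or $\Theta$ hides powers of $\log T$.

**Non-stationarity upper bound.** Fix a seminorm $\|\cdot\|$ on the span of $\mathcal F$, scaled so that $\mathcal F$ has diameter at most $1$. Let $\mathrm{Reg}^*(T,V)$ be the minimax regret subject to $\sum_{t<T}\|f_{t+1}-f_t\|\le V$. Write $B(c,s)=\{f\in\mathcal F:\|f-c\|\le s\}$.

**Affine closure.** The class is *affine-closed* if $\psi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every affine $\psi:[0,1]\to[0,1]$. This holds for any model with a free intercept and a free signed output scale. Any class can be made affine-closed by adding these two parameters.

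## 3 Warm-Up: Dynamic Pricing from Interval Forecasts

In this section the values $v_t\in[0,1]$ are arbitrary, and the seller has a finite set of experts. In round $t$, expert $e$ forecasts an interval $I_t(e)=[a_t(e),b_t(e)]\subseteq[0,1]$. The forecast may depend on everything observed so far and on auxiliary coins. Experts have description lengths with $\sum_e\exp(-\mathrm{len}(e))\le1$.

**Algorithm overview.** Each scale $k$ weights the experts and forms its own interval. Coarse scales tolerate wide forecasts and react weakly to rejections. An accepted test counts heavily against the experts it contradicts.

> **Algorithm 1 (multiscale pricing from interval forecasts).**
>
> Let $K=\lceil\frac12\log_2T\rceil$. For $0\le k<K$, set $w_k(e)=\exp(-\mathrm{len}(e))$. In each round $t$:
>
> 1. For $k<K$, consider the distribution on experts proportional to $w_k$. Let $L_{k,t}$ be the smallest number with $\Pr[a_t(e)\le L_{k,t}]\ge\frac34$, and $U_{k,t}$ the largest with $\Pr[b_t(e)\ge U_{k,t}]\ge\frac34$. Put $L_{K,t}=0$, $U_{K,t}=1$ and $\Delta_{k,t}=(U_{k,t}-L_{k,t})_+$.
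> 2. Choose one action. For each $k<K$, with probability $q_{k,t}=2^{-k-1}\Delta_{k+1,t}$, *test scale $k$* by posting $U_{k,t}+1/T$. With the remaining probability, *exploit* by posting $\max_kL_{k,t}$.
> 3. Multiply each $w_k(e)$ by $\exp(-z_{k,t}(e))$, where
> $$z_{k,t}(e)=4^{-k}|I_t(e)|+2^{-k}\,\mathbb I\{\text{exploitation rejected},\ a_t(e)\ge p_t\}+\mathbb I\{\text{test of scale }k\text{ accepted},\ b_t(e)<p_t\}.$$

**Regret guarantee and its analysis.** A *comparator* is a random expert whose round-$t$ interval is determined, like $v_t$, before the random choice in step 2 of that round.

**Theorem 3.1.** *For any comparators $e_0,\dots,e_{K-1}$, Algorithm 1 has regret at most $1+\sqrt T+20\sum_{k<K}C_k$, where*

$$C_k=\mathbb E\Big[2^k\,\mathrm{len}(e_k)+\sum_t\big(2^{-k}|I_t(e_k)|+\mathbb I\{v_t\notin I_t(e_k)\}\big)\Big].$$

The main step concerns underpricing. If $k+1$ is the first scale whose upper endpoint is correct, the exploitation price is too low by at most about $\Delta_{k+1,t}=2^{k+1}q_{k,t}$. A test of scale $k$ would be accepted in that round. Each accepted test therefore accounts for $2^{k+1}$ units of expected underpricing, and the weights limit the number of such tests. The full proof is in Appendix A.

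For identical contexts, an interval of width $2^k\delta$ must be moved $O(V/(2^k\delta))$ times to follow the value. Width and movement then cost $O(T\delta+(V/\delta)\log T)$ at every scale, and balancing gives the square-root rate. The next section extends this calculation.

## 4 Optimal Dynamic Pricing for General Valuation Classes

**Price margins.** A seller who knows that $f\in B(c,s)$ can subtract a context-dependent margin $m(u)$ from $c(u)$. She pays for the margin and for the contexts on which it is too small. Define

$$\mathsf W(s)=\sup_{c\in\mathcal F,\,D\in\mathcal P}\ \inf_{m:\mathcal X\to[0,1]}\Big\{\mathbb E_D[m]+\sup_{f\in B(c,s)}\Pr_D\big[|f-c|>m\big]\Big\},\qquad \Gamma(T,V)=\inf_{s>0}\Big\{T\,\mathsf W(s)+\frac Vs\Big\}.$$

The function $\mathsf W$ is nondecreasing and at most $1$. An affine-closed class contains the constants $0$ and $\min\{s,1\}$, so

$$\mathsf W(s)\ge\min\{s,1\},\qquad \min\{T,2\sqrt{TV}\}\le\Gamma(T,V)\le T.\tag{1}$$

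We also use the *local stationary regret* $\mathsf R(s,n)$. This is the minimax regret over $n$ rounds for a fixed unknown $f\in B(c,s)$, maximized over the known center $c\in\mathcal F$. Posting $(c-m)_+$ gives $\mathsf R(s,1)\le2\mathsf W(s)$. For affine-closed classes, Lemma B.2 gives $\mathsf R(s,1)\ge\mathsf W(s)/32$. Thus $\mathsf W$ is the value of the one-round pricing problem, up to constants.

**Margins alone do not suffice for arbitrary classes.** The definition of $\mathsf W$ ignores the cost of discovering that a value has risen.

**Example 4.1 (a tall but hidden increase).** Let contexts be uniform on $[0,1]$, and measure drift in $L_1$. Let $\mathcal F$ consist of the functions $(1+\mathbb I_A)/2$ for intervals $A$. The zero margin gives $\mathsf W(s)\le2s$, so $\Gamma(T,V)=O(\sqrt{TV})$. Nevertheless, $\mathrm{Reg}^*(T,V)=\Omega(T^{2/3}V^{1/3})$ for $1\le V\le T/16^3$, because finding a short interval takes many rejected offers (Appendix B.3).

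The affine closure of this class also contains shallow decreases on short intervals, and $\mathsf W$ does register those. The main theorem shows that shallow decreases always account for the whole cost of exploration.

**Regret guarantee and its analysis.**

**Theorem 4.2.** *Let $\mathcal F$ be affine-closed, let $\mathcal N\subseteq\mathcal F$ be a finite $1/T$-net, and put $H=\ln(T|\mathcal N|)$. For every $V\in[1,T]$,*

$$\frac1{256}\,\Gamma(T,V)\le\mathrm{Reg}^*(T,V)\le O(\log T)\cdot\Gamma(T,HV).$$

*One algorithm attains the upper bound for all $V$ simultaneously. The constants are universal, and the lower bound needs no net.*

Since $\Gamma(T,HV)\le H\,\Gamma(T,V)$, the bounds match up to logarithmic factors for every class with a fixed number of Lipschitz parameters.

For the upper bound, shrinking by $2^{-k}$ maps a ball of radius $2^ks$ into a ball of radius $s$. Magnifying the margin of the small ball gives intervals for the large one. Their mean width is $O(2^k\mathsf W(s))$, and their miss probability is still $O(\mathsf W(s))$. The center needs to change only $O(V/(2^ks))$ times, so the powers of two cancel in Theorem 3.1.

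For the lower bound, suppose a stationary algorithm has regret below $1/8$ on a ball of valuations that are at least $1/2$. It then usually sees no rejection and learns nothing. The median of its prices is a good margin against decreases, and reflection gives one against increases. Hence each move of size $s$ can force constant regret within $O(1/\mathsf W(s))$ rounds. Appendix B contains both proofs.

**Convex classes.** Some dependence on $H$ is necessary in Theorem 4.2 (see the end of Section 5). For convex classes, replacing the one-round problem by a stationary one removes it. Put

$$\Lambda(T,V)=\max_{1\le n\le T}\ \frac Tn\,\mathsf R\Big(\frac{nV}{2T},\,n\Big).$$

**Theorem 4.3.** *Let $\mathcal F$ be convex and affine-closed. For every $V\in[1,T]$,*

$$\tfrac12\Lambda(T,V)\le\mathrm{Reg}^*(T,V)\le O(\log^3T)\cdot\Lambda(T,V).$$

*One algorithm attains the upper bound for all $V$ simultaneously, and the constant is universal.*

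Up to logarithms, then, the hardest drift consists of evenly spaced jumps inside one small ball. The proof, in Appendix C, writes the path as a sum of piecewise constant increments at dyadic time scales. An expert predicts each increment by simulating a stationary algorithm on a random subsample of rounds. The simulation is described by listing its rejections, so its description length is controlled by its regret and no net is needed.

## 5 Optimal Dynamic Pricing under Population Drift

Let $\mathcal P=\{D\}$ and $\|g\|=\mathbb E_D|g|$. The budget now bounds the average change in value across the population, which does not depend on a parametrization. We consider two nonlinear classes.

**Capped linear valuations.** Let $D$ be uniform on the unit sphere $S^2\subset\mathbb R^3$. Let $\mathcal F_{\rm cap}$ be the affine closure of the functions

$$u\mapsto\min\Big\{1,\ 1-h+\tfrac12(1-\langle w,u\rangle)\Big\},\qquad w\in S^2,\ h\in[0,1].$$

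**One smooth segment.** Let $D$ be uniform on $\mathbb R/\mathbb Z$. Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For $\beta\ge1$, let $\mathcal F_\beta$ be the affine closure of

$$u\mapsto h^\beta\varphi((u-z)/h),\qquad z\in\mathbb R/\mathbb Z,\ h\in(0,1].$$

**Corollary 5.1.** *Let $V\in[1,T]$. Every affine-closed class of pseudo-dimension $d$ has minimax regret between $\Omega(\sqrt{TV})$ and $\widetilde O(T^{2/3}(dV)^{1/3})$. The following rates hold, with constants depending on $d$, $\beta$ and $\varphi$.*

| Affine-closed class | $\mathsf W(s)$ for $s\le1$ | $\mathrm{Reg}^*(T,V)$ |
|---|---|---|
| Contained in a $d$-dimensional linear space | $\Theta(s)$ | $\widetilde\Theta(\sqrt{TV})$ |
| $\mathcal F_{\rm cap}$ | $\Theta(\sqrt s)$ | $\widetilde\Theta(T^{2/3}V^{1/3})$ |
| $\mathcal F_\beta$ | $\Theta(s^{\beta/(\beta+1)})$ | $\widetilde\Theta\big(T^{\frac{\beta+1}{2\beta+1}}V^{\frac{\beta}{2\beta+1}}\big)$ |

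A cap changes the exponent because it permits a decrease of depth $h$ on a fraction $h$ of the buyers. This uses only about $h^2$ of the budget. Until she locates the decrease, the seller loses about $h$ per round, whether she lowers all prices or risks rejections.

These rates do not require knowledge of the context distribution.

**Proposition 5.2.** *In Theorem 4.2, let $\mathcal N$ be a $1/T$-net in the supremum norm, and let $f_1,\dots,f_T$ be fixed in advance. Under population drift, one algorithm attains the upper bound for every $D$ and $V$, knowing neither.*

Finally, Theorem 4.3 gives the dependence on dimension for linear models.

**Corollary 5.3.** *Let $\mathcal P$ be arbitrary, and let $\mathcal F$ be convex and affine-closed with a $d$-dimensional span. Suppose $\|g\|=\|\vartheta_g\|_2$ for a linear map $g\mapsto\vartheta_g$, where $g(u)=\langle\vartheta_g,\phi(u)\rangle$ almost surely under each $D\in\mathcal P$. Put $\chi=\sup_D\mathbb E_D\|\phi\|_2$. Then, for $V\in[1,T]$,*

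$$\mathrm{Reg}^*(T,V)=\widetilde O\big(d^{1/4}\sqrt{\chi TV}\big).$$

*For drift in $L_2(D)$ this is $\widetilde O(\sqrt{dTV})$. Conversely, if $dV\le T/2$, the class $[0,1]^d$ on $d$ equally likely contexts has regret $\Omega(\sqrt{dTV})$ for drift in $L_2(D)$ or in the supremum norm.*

The last statement shows that the factor $H$ in Theorem 4.2 cannot be dropped, since $\mathsf W(s)\le s$ in the supremum norm.

The model of Feng and Rezaeimoghadam embeds in the class of $[0,1]$-valued functions $a+\langle\theta,u\rangle$ with $\|\theta\|_2\le1$, normed by $\|(a,\theta)\|_2/4$. There $\chi=4\sqrt2$, so for $V\ge1$ the corollary replaces their factor $d^{3/2}$ by $d^{1/4}$, up to logarithms.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. It has not been checked by a human referee.

## A Interval Forecast Upper Bound

*Proof of Theorem 3.1.* Fix $k<K$, and let $\bar z_{k,t}$ be the mean penalty under the normalized weights at the start of round $t$. Penalties lie in $[0,2]$, where $\exp(-z)\le1-2z/5$. The total weight starts at most $1$ and never falls below the weight of $e_k$. Hence, on every sample path,

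$$\sum_t\bar z_{k,t}\le\frac52\Big(\mathrm{len}(e_k)+\sum_tz_{k,t}(e_k)\Big).\tag{2}$$

At least half of the weight has both $a_t(e)\le L_{k,t}$ and $b_t(e)\ge U_{k,t}$. The mean interval length is therefore at least $\Delta_{k,t}/2$. By the extremal choice of the endpoints, at least a quarter of the weight has $a_t(e)\ge L_{k,t}$, and at least a quarter has $b_t(e)\le U_{k,t}$.

Let $X_k$ count the rejected exploitation rounds with $p_t=L_{k,t}$, and let $Y_k$ count the accepted tests of scale $k$. The left side of (2) is at least

$$\tfrac12\,4^{-k}\sum_t\Delta_{k,t}+\tfrac14\,2^{-k}X_k+\tfrac14Y_k.$$

The comparator pays a rejection penalty only if $v_t<a_t(e_k)$. It pays a test penalty only if $v_t>b_t(e_k)$, and then with conditional probability at most $q_{k,t}\le2^{-k}$. Multiplying (2) by $4\cdot2^k$ and taking expectations gives

$$\mathbb E\Big[2^{1-k}\sum_t\Delta_{k,t}+X_k+2^kY_k\Big]\le10C_k.\tag{3}$$

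We now split the regret by the type of round.

*Tests.* Their expected number is $\mathbb E\sum_{k=1}^K2^{-k}\sum_t\Delta_{k,t}$, and each costs at most $1$. The term $k=K$ is at most $\sqrt T$.

*Rejected exploitation.* The price is positive, so it equals $L_{k,t}$ for some $k<K$. These rounds cost at most $\sum_kX_k$.

*Accepted exploitation.* Let $j\le K$ be the smallest scale with $v_t<U_{j,t}+1/T$. The price is at least $L_{j,t}$, so the loss is at most $\Delta_{j,t}+1/T$. If $j\ge1$, then $v_t\ge U_{j-1,t}+1/T$ and $\Delta_{j,t}=2^jq_{j-1,t}$. The loss is thus at most

$$\frac1T+\Delta_{0,t}+\sum_{k<K}2^{k+1}q_{k,t}\,\mathbb I\{v_t\ge U_{k,t}+1/T\}.$$

Summed over $t$, the last term has expectation $\sum_k2^{k+1}\mathbb EY_k$.

In total, the regret is at most

$$1+\sqrt T+\sum_{k<K}\mathbb E\Big[2^{-k}\sum_t\Delta_{k,t}+X_k+2^{k+1}Y_k\Big],$$

and (3) completes the proof. ∎

## B General Class Analysis

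### B.1 Lower bound

**Lemma B.1 (Blocks).** *For any class, any $s>0$ and any $n\le T$,*

$$\mathrm{Reg}^*(T,V)\ge\min\Big\{\frac T{2n},\frac V{2s}\Big\}\,\mathsf R(s,n).$$

*Proof.* Fix a seller and a center $c$. Use $\min\{\lfloor T/n\rfloor,1+\lfloor V/(2s)\rfloor\}$ blocks of $n$ rounds, each with a fixed valuation in $B(c,s)$. Keep the last valuation afterwards. The variation is at most $V$.

Choose the blocks in order. Once the earlier blocks are specified, simulating them and then continuing with the seller is an algorithm for the stationary problem. Let the next block be a nearly worst instance for that algorithm. Sum over the blocks and take the supremum over $c$. ∎

**Lemma B.2 (From an algorithm to a margin).** *If $\mathcal F$ is affine-closed, then $\mathsf R(s,n)\ge\min\{1/8,\ n\mathsf W(s)/32\}$.*

*Proof.* Suppose $\mathsf R(s,n)<R\le1/8$, and fix $c$ and $D$. Let $\psi_+(v)=(1+v)/2$ and $\psi_-(v)=1-v/2$. For either sign, write $f'=\psi_\pm\circ f$. If $f\in B(c,s)$, then $f'\in B(c',s)$ and $f'\ge1/2$.

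Take an algorithm with regret at most $R$ on $B(c',s)$. Draw $\tau$ uniformly from $\{1,\dots,n\}$. Run the algorithm on $\tau-1$ independent contexts from $D$, always reporting a purchase. Let $P(u)$ be the random price it would next post at context $u$, and let $\pi_\pm(u)$ be a median of $P(u)$. The function $\pi_\pm$ does not depend on $f$.

Fix $f\in B(c,s)$, and let $G$ be the event that all the reports were correct for $f'$. The simulation agrees with a real run on $f'$ until the first rejection, which costs at least $1/2$. Therefore

$$\Pr[G]\ge1-2R\ge\tfrac34,\qquad \mathbb E_{u\sim D}\,\mathbb E\big[\mathbb I_G\,\ell(P(u),f'(u))\big]\le R/n.$$

If $\pi_\pm(u)\le f'(u)$, every lower price loses at least as much as $\pi_\pm(u)$. Otherwise every higher price does. In both cases, $P(u)$ lies on the relevant side and $G$ holds with probability at least $1/4$. It follows that

$$\mathbb E_D\,\ell(\pi_\pm,f')\le4R/n\qquad\text{for all }f\in B(c,s).\tag{4}$$

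Put $m_\pm=2(c'-\pi_\pm)_+$. Applying (4) to $f=c$ gives $\mathbb E_Dm_\pm\le8R/n$. At any context where $\pm(c-f)>m_\pm$, we have $f'<\pi_\pm$ and the loss is at least $1/2$. By (4), these contexts have probability at most $8R/n$.

The margin $\min\{1,\max\{m_+,m_-\}\}$ thus has total cost at most $32R/n$. Take the supremum over $c$ and $D$, and let $R\downarrow\mathsf R(s,n)$. ∎

*Proof of the lower bound in Theorem 4.2.* Write $\Gamma=\Gamma(T,V)$, which lies in $[1,T]$ by (1). Set $s=2V/\Gamma$ and $n=\lceil T/\Gamma\rceil\le\min\{T,2T/\Gamma\}$. The definition of $\Gamma$ gives $T\,\mathsf W(s)\ge\Gamma/2$, so $\mathsf R(s,n)\ge1/64$ by Lemma B.2. Lemma B.1 now gives $\mathrm{Reg}^*\ge(\Gamma/4)/64$. ∎

### B.2 Upper bound

**Lemma B.3 (Magnified margins).** *If $\mathcal F$ is affine-closed, then for all $c$, $D$, $s>0$ and $k\ge0$ there is $M:\mathcal X\to[0,1]$ with*

$$2^{-k}\,\mathbb E_DM+\sup_{f\in B(c,2^ks)}\Pr_D[|f-c|>M]\le2\mathsf W(s).$$

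*Proof.* Take a margin $m$ of cost at most $2\mathsf W(s)$ for the ball $B(2^{-k}c,s)$. This ball contains $2^{-k}f$ for every $f\in B(c,2^ks)$. Set $M=\min\{1,2^km\}$. ∎

*Proof of the upper bound in Theorem 4.2.* An expert specifies:

- a scale $k<K$ and a power of two $s\in[2/T,1]$;
- a partition of the horizon into segments;
- a center in $\mathcal N$ for each segment.

With current center $c$, it forecasts $[c(u_t)-M(u_t),\,c(u_t)+M(u_t)]\cap[0,1]$, where $M$ is given by Lemma B.3 for $(c,D_t,s,k)$.

An expert with $N$ segments has length $4NH$. We add a trivial expert of length $1$ that always forecasts $[0,1]$. There are at most $T^2\exp(NH)$ experts with $N$ segments, so the total initial weight is at most $\exp(-1)+T^2\sum_{N\ge1}T^{-3N}\le1$. Run Algorithm 1 with these experts, which do not depend on $V$.

Fix a power of two $s\in[2/T,1]$.

For $2^k\le1/s$, the comparator keeps its center $c$ while $f_t\in B(c,2^ks)$. In round $1$, and whenever this condition fails, it moves to a net point within $1/T\le s/2$ of $f_t$. The valuation travels at least $2^{k-1}s$ between consecutive segment starts, so $N\le1+2V/(2^ks)$. Both $f_t$ and $c$ are determined before $u_t$ is drawn. Lemma B.3 and $V\ge1$ give

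$$C_k\le4H\,2^k+8HV/s+4T\,\mathsf W(s)\le12HV/s+4T\,\mathsf W(s).$$

For $2^k>1/s$, use the trivial expert. By (1), $C_k=2^k+2^{-k}T\le\sqrt T+T\,\mathsf W(s)$.

Theorem 3.1 and (1) now bound the regret by $O(\log T)(T\,\mathsf W(s)+HV/s)$. Rounding down to a power of two extends this to every $s\in[4/T,1]$. For all other $s$, we have $T\,\mathsf W(s)+HV/s\ge T/4$ and the bound is trivial. ∎

### B.3 Analysis of Example 4.1

Let $N=\lfloor(T/V)^{1/3}\rfloor\ge16$. Divide $[0,1]$ into $N$ equal cells, and let $A$ be a uniformly random cell. Consider $N^2$ stationary rounds, and couple the real run with a run in which every value is $1/2$.

In the latter run, mark the cells that receive the first $\lfloor N/2\rfloor$ prices above $1/2$, or all such prices if there are fewer. The cell $A$ is unmarked with probability at least $1/2$. By Chebyshev's inequality, it is visited at least $N/2$ times with probability at least $3/4$.

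Suppose both events hold. If there are $\lfloor N/2\rfloor$ such prices, the real run posts them too and all are rejected. Otherwise the runs agree throughout, and each visit to $A$ loses at least $1/2$. Hence $\mathsf R(1/(2N),N^2)=\Omega(N)$. Lemma B.1 gives

$$\mathrm{Reg}^*=\Omega(\min\{T/N,\,VN^2\})=\Omega(T^{2/3}V^{1/3}).\qquad∎$$

## C Convex Class Analysis

*Proof of Theorem 4.3.* The lower bound is Lemma B.1 with $s=nV/(2T)$.

For the upper bound, put $V'=\lfloor V\rfloor$, $\epsilon=V'/(2T)$ and $r=\Lambda(T,V')/T$. Then $Tr\le\Lambda(T,V)$, the variation is at most $4T\epsilon$, and

$$\mathsf R(n\epsilon,n)\le nr\qquad(1\le n\le T).\tag{5}$$

Lemma B.2 and (1), with $n=\lceil\sqrt T\rceil$, give $r\ge1/(128\sqrt T)$. We may assume $r\le1/256$, since otherwise the bound is trivial. Let $n_0$ be the power of two with $1/(512r)<n_0\le1/(256r)$. Then $1\le n_0\le\sqrt T/2$. By (5) and Lemma B.2,

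$$\mathsf W(n_0\epsilon)\le32r.\tag{6}$$

Fix $k<K$. We construct a comparator with $C_k=O(Tr\log^2T)$.

### C.1 Decomposing the path

Define the clock $\kappa_t=t+\epsilon^{-1}\sum_{i<t}\|f_{i+1}-f_i\|\le5T$, and choose $J$ with $5T<2^J\le10T$. A *$j$-block* is a maximal set of rounds on which $\lfloor\kappa_t/2^j\rfloor$ is constant. The blocks are nested intervals. There are at most $2^{J-j}$ $j$-blocks, and valuations in the same $j$-block are within $2^j\epsilon$ of each other.

Let $\bar f_{j,t}$ be the valuation at the start of the $j$-block containing $t$, and put $\bar f_{J+1,t}=0$. Define $j_0\le J$ by $2^{j_0}=2^kn_0$. Then

$$f_t=(f_t-\bar f_{j_0,t})+\sum_{j=j_0}^Jg_{j,t},\qquad g_{j,t}=\bar f_{j,t}-\bar f_{j+1,t}.\tag{7}$$

The function $g_{j,t}$ does not change within a $j$-block, and $\|g_{j,t}\|\le2^{j+1}\epsilon$. For $j=J$ this uses $\|f_1\|\le1\le2T\epsilon$.

Put $\rho=2^{k+5}$. For $f,f'\in\mathcal F$, the function $\frac34+(f-f')/\rho$ is the average of $\frac34+2f/\rho$ and $\frac34-2f'/\rho$. It therefore belongs to $\mathcal F$, and it is at least $1/2$. Let $n_j=\min\{2^{j-k},T\}\ge2^{j-k}/10$. We obtain

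$$h_{j,t}^\pm:=\tfrac34\pm g_{j,t}/\rho\in B(\tfrac34,n_j\epsilon),\qquad \tfrac34+(f_t-\bar f_{j_0,t})/\rho\in B(\tfrac34,n_0\epsilon).\tag{8}$$

### C.2 Simulating stationary algorithms

By (5), there is an algorithm $\mathcal A_j$ with regret at most $2n_jr$ over $n_j$ rounds on $B(\frac34,n_j\epsilon)$. We describe it by the conditional law of its next price given its history, and sample each price with a fresh seed.

For every $j$ and each sign, maintain a run of $\mathcal A_j$ as follows.

- In every round, the run proposes a price $P_{j,t}^\pm$ for $(D_t,u_t)$.
- An independent coin declares the round *sampled* with probability $2^{-k}$.
- Only a sampled round is added to the run's history, with feedback $\mathbb I\{h_{j,t}^\pm(u_t)\ge P_{j,t}^\pm\}$.
- A new run starts with each $j$-block, and whenever the current run has $n_j$ sampled rounds.

Condition on the past at the start of a run. Its target is then fixed. The sampling coin is independent of the current context and proposal, so the sampled rounds form a play of the stationary game against an adaptive choice of distributions. The play may stop early, which cannot increase its loss. Its expected loss is thus at most $2n_jr$.

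The expected number of runs is at most $2^{J-j}+2^{-k}T/n_j$. For each $j$ and each sign, the expected loss on sampled rounds is consequently at most $22\cdot2^{-k}Tr$. Using the independence of the coin again,

$$\mathbb E\sum_{t=1}^T\ell\big(P_{j,t}^\pm,h_{j,t}^\pm(u_t)\big)\le22Tr.\tag{9}$$

Each rejection costs at least $1/2$. The expected number of sampled rejections is therefore at most $44\cdot2^{-k}Tr$.

### C.3 Forecasts

By (6), for each $D_t$ there is a margin $m_t$ of cost at most $64r$ for $B(\frac34,n_0\epsilon)$. Define

$$I_t=\Big[\rho\sum_j\big(P_{j,t}^+-\tfrac34\big)-\rho\,m_t(u_t),\ \ \rho\sum_j\big(\tfrac34-P_{j,t}^-\big)+\rho\,m_t(u_t)\Big]\cap[0,1],$$

replacing an empty set by $\{0\}$.

By (7), $v_t\in I_t$ unless some proposal exceeds its target or $|f_t-\bar f_{j_0,t}|(u_t)>\rho\,m_t(u_t)$. Since $h_{j,t}^++h_{j,t}^-=3/2$, we also have

$$2^{-k}|I_t|\le64\,m_t(u_t)+32\sum_{j,\pm}\ell\big(P_{j,t}^\pm,h_{j,t}^\pm(u_t)\big).$$

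Together with (8) and (9), these two facts give

$$\mathbb E\sum_t\big(2^{-k}|I_t|+\mathbb I\{v_t\notin I_t\}\big)=O(Tr\log T).\tag{10}$$

### C.4 Description length

Given the coins and seeds, the seller can compute $I_t$ from $(V',k)$ and a list of two kinds of items: block starts $(j,t)$ with $j\ge j_0$, and sampled rejections $(j,\pm,t)$. Create an expert for every possible $V'$, every $k$ and every list. Experts with the same $(V',k)$ share their coins and seeds. This family does not depend on $V$.

There are at most $Q=3(J+1)T$ possible items. Assign length $\ln(2T^2)+N\ln(2Q)$ to an expert with $N$ items. The total initial weight is then at most $1$.

The expert with the correct list is a comparator, because its round-$t$ interval uses only block starts up to $t$ and rejections before $t$. Its list satisfies

$$\mathbb EN\le2^{J-j_0+1}+88(J+1)2^{-k}Tr=O(2^{-k}Tr\log T),$$

where we used $n_0>1/(512r)$. Also $2^k\le\sqrt T\le128Tr$. Combining these bounds with (10) gives $C_k=O(Tr\log^2T)$. Theorem 3.1 yields regret $O(Tr\log^3T)$. ∎

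## D Population Drift Analysis

### D.1 Proof of Corollary 5.1

The constant margin $\sqrt s$ and Markov's inequality give $\mathsf W(s)\le2\sqrt s$. A $[0,1]$-valued class of pseudo-dimension $d\ge1$ has an $L_1(D)$-net of radius $\alpha\le1$ and size at most $e(d+1)(2e/\alpha)^d$ (Haussler, 1995). Thus $H=O(d\log T)$, and the first claim follows from Theorem 4.2 and (1).

Each class in the table is a Lipschitz image, in the supremum norm, of a bounded finite-dimensional set. Hence $H=O(\log T)$. If $\mathsf W(s)=\Theta(s^\alpha)$ on $(0,1]$, then $\Gamma(T,V)=\Theta(T^{1/(1+\alpha)}V^{\alpha/(1+\alpha)})$. It remains to compute $\mathsf W$.

For the lower bounds, suppose a random $f\in B(c,s)$ satisfies $\Pr_f[|f(u)-c(u)|\ge\eta]\ge\eta$ at every $u$. Then $m(u)+\Pr_f[|f(u)-c(u)|>m(u)]\ge\eta$ for every margin $m$. Averaging over $u$ gives $\mathsf W(s)\ge\eta$.

*Linear classes.* Take an Auerbach basis $g_1,\dots,g_{d'}$ of the span in $L_1(D)$, with $d'\le d$. Its elements have norm $1$, and every coefficient of a function $g$ has absolute value at most $\|g\|$. The margin $\min\{1,s\sum_i|g_i|\}$ shows $\mathsf W(s)\le ds$. The lower bound is (1).

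*Capped valuations.* If either $u$ or $w$ is uniform on $S^2$, then $Z=(1-\langle w,u\rangle)/2$ is uniform on $[0,1]$. The generating function is $1-(h-Z)_+$, which is at distance $h^2/2$ from the constant $1$. Take $h=\sqrt s$ and a uniform $w$. Since $\Pr[(h-Z)_+\ge h/2]=h/2$, we get $\mathsf W(s)\ge\sqrt s/2$.

*Smooth segments.* Take $h=s^{1/(\beta+1)}$ and a uniform $z$. The generating function has norm at most $s$. At each $u$, it equals $h^\beta$ with probability at least $h/2\ge h^\beta/2$. Thus $\mathsf W(s)\ge h^\beta/2$.

Conversely, differences $g$ of members of $\mathcal F_\beta$ have uniformly bounded Hölder norm of order $\beta$. Let $\Phi$ be a bounded, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $\Phi_h=h^{-1}\Phi(\cdot/h)$. If $\|g\|\le s$, Taylor's theorem gives

$$|g|\le|g-g*\Phi_h|+|g*\Phi_h|=O(h^\beta+s/h)=O(h^\beta).$$

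A constant margin of this size never misses. ∎

### D.2 Proof of Proposition 5.2

We use the experts and comparators of Appendix B.2 and estimate their margins. The estimate relies on the exchangeability argument of conformal prediction (Vovk, Gammerman and Shafer, 2005).

Fix $(c,s,k)$ and a round $t$. Let $\widehat{\mathbb E}$ denote the average over $u_1,\dots,u_t$. Put $S=2^{k+1}s$ and $\eta=C_0H/t$ for a large universal constant $C_0$, and define

$$\widehat B=\{f\in\mathcal N:\widehat{\mathbb E}|f-c|\le2S+\eta\}.$$

Choose $M_1,\dots,M_t\in[0,1]$ to minimize

$$\frac1t\Big(2^{-k}\sum_iM_i+\max_{f\in\widehat B}\#\{i:|f(u_i)-c(u_i)|>M_i\}\Big).\tag{11}$$

Solve this problem after randomly permuting the contexts, so that the pairs $(u_i,M_i)$ are exchangeable. The expert uses the margin $M_t+1/T$.

Let $M^*$ be given by Lemma B.3 with $s'=8s+3\eta$ in place of $s$. Consider the functions $M^*$, $|f-c|$ and $\mathbb I\{|f-c|>M^*\}$ for $f\in\mathcal N$. By multiplicative Chernoff bounds and a union bound, with probability at least $1-1/T$ each such function $g$ satisfies

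$$\widehat{\mathbb E}g\le2\mathbb E_Dg+\eta,\qquad \mathbb E_Dg\le2\widehat{\mathbb E}g+\eta.$$

On this event, $\mathcal N\cap B(c,S)\subseteq\widehat B\subseteq B(c,2^ks')$. The choice $M_i=M^*(u_i)$ then shows that the minimum of (11) is at most $4\mathsf W(s')+2\eta$.

Let $c$ be the comparator's center, and let $f\in\mathcal N$ be within $1/T$ of $f_t$ in the supremum norm. Both are nonrandom, and $f\in B(c,S)$. Exchangeability gives

$$\mathbb E\big[2^{-k}M_t+\mathbb I\{|f(u_t)-c(u_t)|>M_t\}\big]\le\min\{2,\ 4\mathsf W(s')+2\eta+2/T\}.$$

Since $\mathsf W(s')\le\mathsf W(16s)+2\sqrt{6\eta}$, the right side is $O(\mathsf W(16s)+\sqrt{H/t})$. Therefore

$$C_k=O\big(T\,\mathsf W(16s)+HV/s+\sqrt{HT}\big).$$

Optimize over $s$ as in Appendix B.2. The last term is absorbed, because regret is at most $T$ and $\min\{T,\sqrt{HT}\}\le\Gamma(T,HV)$. ∎

### D.3 Proof of Corollary 5.3

We bound $\mathsf R(s,n)$ in two ways.

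*Shallow cuts.* This is a volume version of the method of Cohen, Lobel and Paes Leme (2020). Let $\mathcal B$ be the supremum-norm unit ball of the span, and start with $\mathcal S=2\mathcal B$. If the values $\{g(u):g\in\mathcal S\}$ have range at most $4d/n$, post their minimum. Otherwise post their median under the uniform measure on $\mathcal S$, and intersect $\mathcal S$ with the feedback halfspace relaxed by $1/n$. Negative prices are replaced by $0$, which gives the same feedback.

A one-dimensional marginal of a convex body has density at most $d$ divided by its range, because the body contains two cones over each section. Each cut therefore retains at most $3/4$ of the volume. Since $\mathcal S$ always contains $f+\mathcal B/n$, there are at most $d\log_{4/3}(2n)$ cuts. Hence $\mathsf R(s,n)=O(d\log(2n))$.

*Perceptron updates.* Let $\vartheta=\vartheta_{f-c}$, fix $\gamma>0$, and start with $w=0$. In each round, write

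$$x=\phi(u),\qquad \hat v=c(u)+\langle w,x\rangle,\qquad \mu=\gamma\|x\|_2,\qquad \xi=|v-\hat v|/\|x\|_2.$$

Here $x\ne0$ almost surely, because the class contains the constant $1$. If $\mu\ge1$, post $0$. Otherwise post $\hat v+\mu$ with probability $\mu$ and $\hat v-\mu$ with the remaining probability, again replacing negative prices by $0$. If the high price is accepted, add $\gamma x/\|x\|_2$ to $w$. If the low price is rejected, subtract it.

An update has $\xi\ge\gamma$ and decreases $\|w-\vartheta\|_2^2$ by $2\gamma\xi-\gamma^2\ge\gamma\xi$. The sum of $\xi$ over all updates is thus at most $s^2/\gamma$. The losses are as follows.

- High prices cost at most $\mu$ in expectation.
- A rejected low price costs at most $1\le\xi/\gamma$ and causes an update.
- An accepted low price costs at most $2\mu$, unless $v\ge\hat v+\mu$. In that case it costs at most $\mu+\mu\xi/\gamma$, and the round has update probability $\mu$.

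Summing gives $\mathsf R(s,n)\le3\gamma\chi n+s^2/\gamma^2$. The choice $\gamma^3=s^2/(\chi n)$ yields $\mathsf R(s,n)\le4(\chi ns)^{2/3}$.

The geometric mean of the two bounds, with weights $1/4$ and $3/4$, gives

$$\mathsf R(n\epsilon,n)/n=O\big((d\log T)^{1/4}\sqrt{\chi\epsilon}\big)\qquad(n\le T).$$

Theorem 4.3 with $\epsilon=V/(2T)$ proves the upper bound. For $L_2(D)$, an orthonormal feature map has $\chi\le\sqrt d$.

*Lower bound.* Put $s=\sqrt{d\epsilon}\le1/2$ and $n=\lceil d/s\rceil\le T$, so that $s\le n\epsilon$. Give each of the $d$ contexts the value $1/2$ or $1/2+s$, independently and uniformly.

Fix a context $i$, and condition on the other values, the arrivals and the seller's coins. The runs for its two possible values agree until a price above $1/2$ is posted at $i$. If that happens, the low value causes a loss of $1/2$. Otherwise the high value causes a loss of at least $sN_i$, where $N_i$ counts the visits to $i$.

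The binomial variable $N_i$ has mean at least $1/s\ge2$. By the Paley–Zygmund inequality, $sN_i\ge1/2$ with probability at least $1/6$. Each context therefore contributes expected loss at least $1/24$, and $\mathsf R(n\epsilon,n)\ge d/24$. Theorem 4.3 gives $\mathrm{Reg}^*=\Omega(Td/n)=\Omega(\sqrt{dTV})$. ∎
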